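\documentclass{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode,float}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\En}{\mathcal E}
\newcommand{\HH}{\mathcal H}
\newcommand{\QQ}{\mathcal Q}
\newcommand{\KK}{\mathcal K}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\range}{range}

\title{Gauss-Seidel Method with Oblique Direction\\ and Random Exchange}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gauss-Seidel method with oblique direction orthogonalizes each new column against the preceding one. We study a version that keeps a window of $p$ columns, admits a uniformly random column at each step, and discards one column by a volume rule. In the limit of linearly dependent columns, it solves $\min\{\|x\|:Cx=b\}$ with one pivot per step. For every matrix $C$ with a null space of dimension $d$, we prove that the asymptotic mean-square convergence factor is at most $1-1/(d(2+\ln d))$. The worst case is $1-(1+o(1))/(d\ln d)$ as $d\to\infty$. By contrast, there are matrices on which no fixed window does better than $1-O(d^{-3/2})$. On a graph, the method adds a random edge to a spanning tree, balances the flow on the resulting cycle, and deletes a random edge of that cycle. This gives a nearly linear time Laplacian solver with no low-stretch tree, sparsifier or elimination. More generally, if each of the $n$ columns of $C$ has at most two nonzero entries, relative accuracy $\varepsilon$ is reached with high probability in $O(n\log^2n\log(n/\varepsilon))$ exact arithmetic operations, whatever the condition number. For least-squares problems whose $p$ largest singular values dominate the others, those singular values disappear from the rate.

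\medskip
{\bf Key words:} linear least-squares problem, oblique direction, basis exchange, volume sampling, Laplacian systems, sharp convergence rate.
\end{abstract}

\section{Introduction}
Let $A\in\mathbb R^{m\times n}$ and $b\in\mathbb R^m$. We start from the linear least-squares problem
\begin{equation}\label{ls}
\min_{x\in\mathbb R^n}\|Ax-b\|^2 .
\end{equation}
The randomized coordinate descent (RCD) method of Leventhal and Lewis \cite{LL} reduces the expected squared error by the factor $1-\sigma_{\min}^2(A)/\|A\|_F^2$ per step. This factor is poor when the columns of $A$ are nearly dependent. For such matrices, Wang, Li, Bao and Lv \cite{WLBL} introduced the Gauss-Seidel method with oblique direction (GSO) and its randomized version (RGSO); see \cite{NW} for a related row method. These methods remember one column, orthogonalize the next column against it, and then remember the new column instead. In the experiments of \cite{WLBL}, their iteration counts stay bounded as the columns become parallel.

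This raises the question whether a moving memory can neutralize an arbitrary pattern of linear dependence. The question is sharpest when the dependence is exact. If \eqref{ls} has the matrix $\binom{C}{\delta I}$ and the right-hand side $\binom b0$ with $b\in\range(C)$, then letting $\delta\to0$ gives the minimum-norm problem
\begin{equation}\label{mn}
\min\{\|x\|^2: Cx=b\},\qquad p=\operatorname{rank}C,\qquad d=n-p\ge1 .
\end{equation}
The case $p=1$ is that of parallel columns. When $C$ is a weighted incidence matrix, \eqref{mn} is the electrical flow problem.

Earlier work uses a memory of several columns in two main ways. The first is to choose a good set once and keep it, as subspace-constrained methods do \cite{LR,SQHX}. The Laplacian solver of Kelner, Orecchia, Sidford and Zhu \cite{KOSZ} is also of this kind: its directions are the fundamental cycles of a fixed spanning tree, and its speed depends on constructing a tree of low stretch. The second way is to draw a fresh block at every step, by volume sampling or a substitute for it \cite{RK,MDK,DY}. This gives excellent rates, but each step has to sample and factor a whole block. Blocks can be sampled by a Markov chain that exchanges one index at a time \cite{AOR,ALOV,ALOVV}. For \eqref{mn}, however, letting that chain mix between projections leads to a bound of order $d^2$ exchanges, up to logarithms. General results on coordinate descent along a Markov chain also involve the mixing time \cite{SSXY}.

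We show that there is no need to wait for mixing. We keep the moving memory and the uniformly chosen entering column of RGSO, and let volumes decide which column leaves. We call this the Gauss-Seidel method with oblique direction and exchange (GSOE). Our results are as follows.
\begin{itemize}
\item For every $C$ and every initial window, GSOE reduces the expected squared error in \eqref{mn} by a factor $\varepsilon$ in $O(d\log(2d)\log(d/\varepsilon))$ steps. Its asymptotic mean-square convergence factor is at most $1-1/(d(1+H_{d-1}))$, where $H_k=\sum_{i=1}^k1/i$ (Theorem \ref{main}).
\item In the worst case over $C$, the logarithm in this factor and its leading constant are both sharp as $d\to\infty$ (Theorem \ref{sharp}).
\item The exchange is essential. For some $C$, every fixed window, with any fixed sampling probabilities, has a convergence factor of at least $1-O(d^{-3/2})$ (Theorem \ref{fixed}).
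\item For \eqref{ls}, suppose that $A$ has rank greater than $p$ and that $\sigma_p^2\ge p\sum_{j>p}\sigma_j^2$. Then $O\big(n\log n\,(\sigma_{p+1}/\sigma_{\min})^2\log(n/\varepsilon)\big)$ steps suffice (Theorem \ref{lsthm}).
\item If $C$ has at most two nonzero entries per column, a step costs $O(\log n)$ operations. Both \eqref{mn} and $CC^Ty=b$ are then solved to relative accuracy $\varepsilon$, with probability $1-\varepsilon$, in $O(n\log^2n\log(n/\varepsilon))$ exact arithmetic operations (Theorem \ref{solver}).
\end{itemize}

For graphs, the window follows the spanning tree sampler proposed in \cite{RTF} and analyzed in \cite{ALOVV}. Our result says that this sampler becomes a Laplacian solver if one balances the flow on each cycle that it creates. Other nearly linear time solvers use low-stretch trees, sparsification or approximate elimination \cite{ST,KOSZ,KS,JS}, and the fastest of them have a better bound than ours on Laplacians. For general matrices with two nonzero entries per column, the nearly linear time solvers known to us \cite{DS,AJSS} first compute a diagonal scaling, and their running times depend polylogarithmically on a condition number. Our operation count has no such dependence.

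The main difficulty is that consecutive directions can be almost parallel, and the error becomes correlated with the window. We therefore study the window and the error together. The key tool is a multilevel bound on the inverse generator of the exchange chain (Lemma \ref{cov}).

Throughout, $\|\cdot\|$ is the Euclidean norm, and $\|\cdot\|_2$ and $\|\cdot\|_F$ are the spectral and Frobenius norms. For positive semidefinite $G$, we put $\|x\|_G^2=x^TGx$. The singular values of $A$ are $\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_{\min}$ is the smallest nonzero one. We write $e_i$ for a coordinate vector, $A_S$ for the columns indexed by $S$, and $G_{ST}$ for a submatrix. Also $[n]=\{1,\dots,n\}$, $S+j=S\cup\{j\}$ and $S-i=S\setminus\{i\}$. We always take $0<\varepsilon<1/2$, and all implied constants are absolute.

Section 2 constructs the method. Section 3 proves the convergence rates and the lower bounds. Section 4 gives the fast solver and two examples, and Section 5 concludes.

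\section{Oblique Directions and Random Exchange}
\subsection{The Method}
Let $G=A^TA$ and $r=b-Ax$. A \emph{window} is a set $S$ of $p$ indices whose columns are linearly independent. For $j\notin S$, define the oblique direction
\begin{equation}\label{dir}
u=e_j-I_SG_{SS}^{-1}G_{Sj},\qquad g=\|Au\|^2 .
\end{equation}
Thus $Au$ is the component of $A_j$ orthogonal to the columns of $A_S$. If $A_S^Tr=0$, an exact line search along $u$ minimizes \eqref{ls} over all the coordinates in $T=S+j$. Afterwards $A_T^Tr=0$, so any window inside $T$ can be used next. We discard $i\in T$ with probability proportional to $\det G_{T-i,T-i}$. By the block inversion formula, these weights are proportional to
\begin{equation}\label{leave}
\omega_j=1,\qquad \omega_i=u_i^2+g\,(G_{SS}^{-1})_{ii}\quad(i\in S).
\end{equation}

\begin{algorithm}[H]
\caption{GSOE for the least-squares problem}\label{A1}
\begin{algorithmic}[1]
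\Require $A$, $b$, $x=x^{(0)}$, a window $S$
\State Minimize \eqref{ls} over the coordinates in $S$, and set $r=b-Ax$
\For{$t=1,2,\dots$}
\State Choose $j\notin S$ uniformly, and compute $u$ and $g$ from \eqref{dir}
\State If $g>0$, set $\alpha=A_j^Tr/g$, $x\gets x+\alpha u$ and $r\gets r-\alpha Au$
\State Choose $i\in S+j$ with probability proportional to \eqref{leave}, and set $S\gets S+j-i$
\EndFor
\end{algorithmic}
\end{algorithm}

If $G_{SS}^{-1}$ is updated along the way, a step costs $O(m(p+1))$ operations. For $p=1$, \eqref{dir} is the direction of \cite{WLBL}. The leaving rule is different, since RGSO always discards the older column.

For $A=\binom C{\delta I}$ and $\delta\to0$, we have $g\to0$, and $u$ tends to a null vector of $C$. This suggests the following form of the method, in which a window indexes a basis of the column space of $C$.

\begin{algorithm}[H]
\caption{GSOE for the minimum-norm problem}\label{A2}
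\begin{algorithmic}[1]
\Require $C$, $x=x^{(0)}$ with $Cx=b$, a window $S$
\For{$t=1,2,\dots$}
\State Choose $j\notin S$ uniformly
\State Find the vector $u$ supported on $S+j$ with $Cu=0$ and $u_j=1$
\State Set $x\gets x-\ip ux\,u/\|u\|^2$
\State Choose $i\in S+j$ with probability $u_i^2/\|u\|^2$, and set $S\gets S+j-i$
\EndFor
\end{algorithmic}
\end{algorithm}

In both algorithms, $x^{(t)}$ denotes the iterate after $t$ steps.

\subsection{The Law of the Window}
It is convenient to work with the complement $J=[n]\setminus S$, which has $d=n-p$ elements. Let $\nu$ be a probability distribution on such sets. Its \emph{down-up walk} removes a uniform element $j$ from $J$, leaving $R=J-j$, and then moves to $R+i$ with probability proportional to $\nu(R+i)$. The walk is reversible with respect to $\nu$. In Algorithm \ref{A1}, the set $J$ follows this walk with
\begin{equation}\label{nu}
\nu(J)\propto\det G_{SS},\qquad S=[n]\setminus J .
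\end{equation}
For any positive semidefinite $G$ of rank at least $p$, the distribution \eqref{nu} is homogeneous and strongly Rayleigh (see \cite{AOR}), so its generating polynomial is log-concave. We use two published facts about such distributions.
\begin{itemize}
\item[(F1)] The down-up walk has spectral gap at least $1/d$ \cite{ALOV}.
\item[(F2)] From any set in the support of $\nu$, the walk is within total variation distance $\varepsilon$ of $\nu$ after $O(d\log(d/\varepsilon))$ steps \cite[Theorem 1]{ALOVV}.
\end{itemize}

For Algorithm \ref{A2}, let $V=\ker C$, and let $\Pi$ be the orthogonal projector onto $V$. For $R\subseteq[n]$, put $\pi(R)=\det\Pi_{RR}$, and let $P_R$ be the orthogonal projector onto $\{y\in V:y_R=0\}$. This space is the orthogonal complement in $V$ of the vectors $\Pi e_i$, $i\in R$, whose Gram matrix is $\Pi_{RR}$. If $\pi(R)>0$, Gram-Schmidt orthogonalization gives $\tr P_R=d-|R|$ and, for $i\notin R$,
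\begin{equation}\label{gs}
\pi(R+i)=\pi(R)(P_R)_{ii},\qquad P_{R+i}=P_R-\frac{P_Re_ie_i^TP_R}{(P_R)_{ii}},
\end{equation}
where the second formula requires $(P_R)_{ii}>0$.

A set $J$ of size $d$ has $\pi(J)>0$ exactly when its complement is a window. Write $u(J,j)$ for the direction in Algorithm \ref{A2}. For $R=J-j$ we have
\begin{equation}\label{rankone}
P_R=vv^T,\qquad v=u(J,j)/\|u(J,j)\|,\qquad \pi(R+i)=\pi(R)v_i^2 .
\end{equation}
So in Algorithm \ref{A2} the set $J$ follows the down-up walk of $\pi$. Replacing $C$ by a matrix with orthonormal rows and the same null space changes nothing, and then
\begin{equation}\label{dual}
\pi(J)=\det(I-C_J^TC_J)=\det(I-C_JC_J^T)=\det(C_S)^2 .
\end{equation}
Hence $\pi$ is a probability distribution of the form \eqref{nu}.

We shall generate $J\sim\pi$ one element at a time, as in \cite{HKPV}. Put $R_0=\emptyset$, and let $R_{k+1}=R_k+i$ with probability $(P_{R_k})_{ii}/(d-k)$. By \eqref{gs}, each ordering of $J$ has probability $\pi(J)/d!$. Thus $R_d\sim\pi$, and its elements arrive in uniformly random order. Averaging the second formula in \eqref{gs} gives $E[P_{R_{k+1}}\mid R_k]=(1-\frac1{d-k})P_{R_k}$. Therefore
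\begin{equation}\label{mart}
E[P_{R_{d-1}}\mid R_s]=\frac{P_{R_s}}{d-s},\qquad EP_{R_s}=\frac{d-s}{d}\,\Pi\qquad(0\le s\le d-1).
\end{equation}

\begin{remark}
By \eqref{mart}, drawing a fresh window from $\pi$ at every step would give the mean-square factor $1-1/d$. This is a limiting case of the volume sampling formula in \cite{RK}. Theorems \ref{main} and \ref{sharp} determine how much is lost when only one index is exchanged per step.
\end{remark}

\section{Convergence of the GSOE Method}
\subsection{The Minimum-Norm Problem}
We first reduce convergence to an inequality for vector-valued functions. Let $J\sim\nu$, let $j$ be uniform in $J$, and put $R=J-j$. For functions of a random set with values in a Euclidean space, the inner product and the norm include the expectation; for example, $\|h\|^2=E\|h(R)\|^2$. Matrix values carry the Frobenius inner product. Define
\[
(Uh)(J)=\frac1d\sum_{j\in J}h(J-j),\qquad (Df)(R)=E[f(J)\mid R],
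\]
so that $D=U^*$, and put
\[
\En_\nu(h)=E\|h(R)-(Uh)(J)\|^2=\|h\|^2-\|Uh\|^2 .
\]

\begin{lemma}\label{red}
Let $\nu$ have the form \eqref{nu}. For each $R$, let $Q_R$ be an orthogonal projector on a Euclidean space $\HH$. Suppose that $\tau\ge1$ and that
\[
\|h\|^2\le\tau\,\En_\nu(h)\qquad\text{whenever }Q_Rh(R)=h(R)\text{ for all }R .
\]
Let $R^{(1)},R^{(2)},\dots$ be the sets of size $d-1$ visited by the down-up walk, and put $\Phi_t=Q_{R^{(t)}}\cdots Q_{R^{(1)}}$. If the initial set has law $\nu$, then
\[
E\|\Phi_t\|_F^2\le(1-1/\tau)^t\dim\HH .
\]
From any initial set in the support of $\nu$, we have $E\|\Phi_t\|_2^2\le\varepsilon$ after $O(d\log(d/\varepsilon))+\tau\ln(2\dim\HH/\varepsilon)$ steps.
\end{lemma}

\begin{proof}
On functions whose values are operators on $\HH$, define the orthogonal projector $(\QQ Y)(R)=Q_RY(R)Q_R$, and let $\KK=U\QQ D$. Conditioning on the first step shows by induction that $E[\Phi_t^T\Phi_t\mid J^{(0)}=J]=(\KK^tI)(J)$, where $I$ is the constant function equal to the identity. For a stationary start, this gives
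\begin{equation}\label{exact}
E\|\Phi_t\|_F^2=\ip{I}{\KK^tI}.
\end{equation}
The hypothesis applies to each column of $\QQ Y$. Hence $\|U\QQ Y\|^2\le(1-1/\tau)\|Y\|^2$. So $\KK=(U\QQ)(U\QQ)^*$ has norm at most $1-1/\tau$, which proves the first claim.

For the second claim, use (F2) to come within distance $\varepsilon/2$ of $\nu$, and apply the first claim to the remaining steps. Every product of the projectors has norm at most $1$. The initial steps therefore do no harm, and the distance from $\nu$ contributes at most $\varepsilon/2$.
\end{proof}

For the rest of this subsection, $\nu=\pi$ and $\En=\En_\pi$. The next lemma bounds a covariance by a sum over all the levels $R_1,\dots,R_{d-1}$. Inequality \eqref{local} in its proof is the known comparison of up-down and down-up walks \cite{KO,ALOV}, whose short proof we include. The additional step is to invert that comparison at every level.

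\begin{lemma}\label{cov}
Let $d\ge2$, and let $f$ and $h$ be vector-valued functions of $R_{d-1}$ with $Ef=0$. Then $\|h-Eh\|^2\le d\,\En(h)$, and
\begin{equation}\label{covineq}
\ip fh^2\le d\,\En(h)\sum_{s=1}^{d-1}\frac1s\,E\big\|E[f\mid R_s]\big\|^2 .
\end{equation}
\end{lemma}

\begin{proof}
For $1\le k\le d$, define $(U_k\varphi)(R_k)=\frac1k\sum_{i\in R_k}\varphi(R_k-i)$. Its adjoint $D_k$ is conditional expectation given $R_{k-1}$. On functions of $R_k$, put
\[
N_k=k(I-U_kD_k),\qquad M_k=(k+1)(I-D_{k+1}U_{k+1}).
\]
We claim that
\begin{equation}\label{local}
M_k\succeq N_k\qquad(1\le k\le d-1).
\end{equation}
Let $\varphi$ be a function of $R_k$, and let $i,j$ be the two indices drawn after $R_{k-1}$. Since the order of arrival is uniform,
\begin{equation}\label{expand}
(k+1)\|U_{k+1}\varphi\|^2=\|\varphi\|^2+k\,E\ip{\varphi(R_{k-1}+i)}{\varphi(R_{k-1}+j)} .
\end{equation}
Condition on $R_{k-1}$, and write $P=P_{R_{k-1}}$ and $\ell=d-k+1$. By \eqref{gs}, the pair $(i,j)$ has law $(P_{ii}P_{jj}-P_{ij}^2)/(\ell(\ell-1))$, and both marginals are $P_{ii}/\ell$. Write $\varphi(R_{k-1}+i)=\bar\varphi+\psi_i$ with $\bar\varphi=(D_k\varphi)(R_{k-1})$, so that $\sum_iP_{ii}\psi_i=0$. The conditional expectation of the inner product in \eqref{expand} is then
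\[
\|\bar\varphi\|^2-\frac1{\ell(\ell-1)}\sum_{i,j}P_{ij}^2\ip{\psi_i}{\psi_j}.
\]
This is at most $\|\bar\varphi\|^2$, because $(P_{ij}^2)$ is positive semidefinite by the Schur product theorem. Thus $(k+1)D_{k+1}U_{k+1}\preceq I+kU_kD_k$, which is \eqref{local}.

The operators $U_k$ and $D_k$ preserve expectations, so we may now restrict all operators to functions of mean zero. Then $N_1=I$. If $N_k\succeq I$, then $M_k\succeq I$ by \eqref{local}. This says that $\|U_{k+1}\|^2\le k/(k+1)$, and hence $N_{k+1}\succeq I$. So all the $M_k$ and $N_k$ are at least $I$. Since $\ip h{M_{d-1}h}=d\,\En(h)$, the first assertion follows.

Next use the identity $(I-UD)^{-1}=I+U(I-DU)^{-1}D$. Inversion reverses the order of positive definite operators, so \eqref{local} gives
\[
N_{k+1}^{-1}=\frac{I}{k+1}+U_{k+1}M_k^{-1}D_{k+1}\preceq\frac I{k+1}+U_{k+1}N_k^{-1}D_{k+1}.
\]
We have $D_{s+1}\cdots D_{d-1}f=E[f\mid R_s]$. Iterating down to $N_1=I$ therefore yields
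\[
\ip f{M_{d-1}^{-1}f}\le\ip f{N_{d-1}^{-1}f}\le\sum_{s=1}^{d-1}\frac1s\,E\big\|E[f\mid R_s]\big\|^2 .
\]
In \eqref{covineq} we may assume that $Eh=0$. The Cauchy-Schwarz inequality $\ip fh^2\le\ip f{M_{d-1}^{-1}f}\ip h{M_{d-1}h}$ completes the proof.
\end{proof}

From now on, let
\begin{equation}\label{tau}
\tau=d\,\big(1+\min\{H_{d-1},\,p+1\}\big)\le d\,(2+\ln d).
\end{equation}

\begin{lemma}\label{gap}
If $h$ takes values in $V$ and $P_Rh(R)=0$ for all $R$, then $\|h\|^2\le\tau\,\En(h)$.
\end{lemma}

\begin{proof}
If $d=1$, then $h=0$. Let $d\ge2$ and $w=Eh$. By Lemma \ref{cov}, $\|h\|^2\le\|w\|^2+d\,\En(h)$. We bound $\|w\|^2$ in two ways.

First take $f(R)=P_Rw-w/d$. By \eqref{mart}, $Ef=0$ and
\[
E\big\|E[f\mid R_s]\big\|^2=\frac{E\|P_{R_s}w\|^2}{(d-s)^2}-\frac{\|w\|^2}{d^2}=\frac{s\,\|w\|^2}{d^2(d-s)} .
\]
The condition $P_Rh(R)=0$ gives $\ip fh=-\|w\|^2/d$. So \eqref{covineq} reads
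\[
\frac{\|w\|^4}{d^2}\le d\,\En(h)\,\frac{H_{d-1}\|w\|^2}{d^2},
\]
and hence $\|w\|^2\le dH_{d-1}\En(h)$.

For the second bound, observe that every $y\in V$ equals $\sum_{j\in J}y_ju(J,j)$, since the difference lies in $V$ and vanishes on $J$. Take $y=(Uh)(J)$, whose mean is $w$, and write $u=u(J,j)$. We get
\[
\|w\|^2=d\,E\big[(Uh)(J)_j\,\ip uw\big].
\]
Given $R$, with $v$ as in \eqref{rankone}, the index $j$ has law $v_j^2$, and $u=v/v_j$. The vector $v$ has at most $p+1$ nonzero entries. Therefore
\begin{equation}\label{uu}
E\big[h(R)_j\ip uw\mid R\big]=\ip v{h(R)}\ip vw=0,\qquad E[uu^T]\preceq(p+1)EP_R=\frac{p+1}d\,\Pi .
\end{equation}
It follows that
\[
\|w\|^2=d\,E\big[\big((Uh)(J)-h(R)\big)_j\ip uw\big]\le\sqrt{d(p+1)\En(h)}\;\|w\| .
\]
Thus $\|w\|^2\le d(p+1)\En(h)$.
\end{proof}

\begin{theorem}\label{main}
Consider \eqref{mn} with an arbitrary matrix $C$, and let $x^*$ be its solution. The iterates of Algorithm \ref{A2} satisfy $x^{(t)}-x^*=\Phi_t(x^{(0)}-x^*)$, where the operator $\Phi_t$ on $\ker C$ depends only on $C$ and the chosen indices. If the complement of the initial window has law $\pi$, then
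\[
E\|\Phi_t\|_F^2\le d\Big(1-\frac1\tau\Big)^t\le d\Big(1-\frac1{d(1+H_{d-1})}\Big)^t .
\]
From an arbitrary initial window, $O(\tau\log(d/\varepsilon))$ steps give $E\|\Phi_t\|_2^2\le\varepsilon$, and hence
\[
E\|x^{(t)}-x^*\|^2\le\varepsilon\,\|x^{(0)}-x^*\|^2 .
\]
\end{theorem}

\begin{proof}
The error lies in $V$, and $x^*\perp V$. By \eqref{rankone}, each step multiplies the error by $Q_R=I-P_R$. Lemma \ref{gap} verifies the hypothesis of Lemma \ref{red} with $\HH=V$.
\end{proof}

\begin{remark}
For a fixed initial set $J$, the first bound holds with the prefactor $d/\pi(J)$. So the asymptotic mean-square convergence factor is at most $1-1/\tau$ from every start.
\end{remark}

\subsection{Lower Bounds}
The harmonic number in Theorem \ref{main} gives the true worst-case behavior of the method.

\begin{theorem}\label{sharp}
There is a sequence $\eta_d\to0$ with the following property. For every sufficiently large $d$, there are $n$ and a matrix $C$ with $n$ columns and $\dim\ker C=d$ such that, for the start with law $\pi$,
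\[
E\|\Phi_t\|_F^2\ge(1-\eta_d)\,d\,\Big(1-\frac{1+\eta_d}{d\ln d}\Big)^t\qquad\text{for all }t\ge1 .
\]
\end{theorem}

\begin{proof}
We use the notation of Lemma \ref{red}, with $\HH=V$. Let $h$ be a nonzero operator-valued function with $0\preceq h(R)\preceq I$ and $\QQ h=h$. The maps $U$, $D$ and $\QQ$ preserve pointwise positive semidefiniteness, and $\QQ DU\QQ$ is a positive semidefinite operator. By \eqref{exact} and Jensen's inequality,
\[
E\|\Phi_t\|_F^2=\ip I{(\QQ DU)^{t-1}\QQ I}\ge\ip h{(\QQ DU\QQ)^{t-1}h}\ge\|h\|^2\Big(1-\frac{\En(h)}{\|h\|^2}\Big)^{t}.
\]
It suffices to find $C$ and $h$ with $\|h\|^2\ge(1-o(1))d$ and $\En(h)\le(1+o(1))/\ln d$.

\emph{The test function.} Put $q_0=(\ln d)^4/d$, $q_1=1/\ln d$ and $\Lambda=\ln(q_1/q_0)=(1-o(1))\ln d$. Draw $q$ with density $1/(\Lambda q)$ on $[q_0,q_1]$. Given $q$, let $B\subseteq[n]$ contain each index independently with probability $q$. Define, on $V$,
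\[
h(R)=I-E_BP_{R\setminus B},\qquad \tilde h(J)=I-E_BP_{J\setminus B}.
\]
The range of $P_R$ lies in that of $P_{R\setminus B}$, so $\QQ h=h$. Also $0\preceq h\preceq I$ and $\tr h(R)\ge(1-q_1)(d-1)$. Hence $\|h\|^2\ge(1-o(1))d$.

For $R=J-j$, let $z_B$ be the unit vector along $P_{R\setminus B}e_j$. By \eqref{gs},
\[
\tilde h(J)-h(R)=E_B\big[1_{\{j\notin B\}}z_Bz_B^T\big].
\]
Among all functions of $J$, the function $Uh$ is closest to $h$ in mean square. Therefore
\begin{equation}\label{energy}
\En(h)\le E\|\tilde h(J)-h(R)\|_F^2\le E\ip{z_B}{z_{B'}}^2,
\end{equation}
where $(q',B')$ is an independent copy of $(q,B)$. From here on we replace $B$ and $B'$ by their intersections with $R$. The vector $z_B$ is the normalized component of $\Pi e_j$ orthogonal to the vectors $\Pi e_i$, $i\in R\setminus B$. So $\ip{z_B}{z_{B'}}^2$ is a bounded, continuous and scale-invariant function of the positive definite Gram matrix $\Pi_{JJ}$.

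\emph{The matrix.} Let the rows of $X\in\mathbb R^{n\times d}$ be the first $n$ terms of a sequence of independent standard Gaussian vectors. Choose $C$ with $\ker C=\range(X)$, and write $X^J$ for the rows indexed by $J$, in uniformly random order. Then
\[
\Pi_{JJ}=X^J(X^TX)^{-1}(X^J)^T,\qquad \pi(J)\propto\det(X^J)^2 .
\]
Fix $d$ and let $n\to\infty$. By the strong law for U-statistics, almost every sequence has the following two properties. First, $X^TX/n\to I$. Second, the law of $X^J$ under $\pi$ converges weakly to the law of a standard Gaussian $d\times d$ matrix reweighted by its squared determinant. Fix such a sequence.

The Wishart density with $k$ degrees of freedom is proportional to $(\det W)^{(k-d-1)/2}e^{-\tr W/2}$, so the reweighting raises $k$ from $d$ to $d+2$. Thus $n\Pi_{JJ}$ converges in law to the Gram matrix of $d$ independent standard Gaussian vectors $\xi_i\in\mathbb R^{d+2}$. By taking $n$ large, we may evaluate the right side of \eqref{energy} with $\xi_i$ in place of $\Pi e_i$, at the cost of an error of at most $(\ln d)^{-2}$.

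\emph{The estimate.} Condition on $B$, $B'$ and the vectors $\xi_i$ with $i\in R\setminus(B\cup B')$. The orthogonal complement of these vectors has dimension $\ell=|B\cup B'|+3$, and we work inside it. Let $y$ be the unit vector along the projection of $\xi_j$. Then $z_B$ and $z_{B'}$ are the normalized projections of $y$ onto uniformly random subspaces of dimensions $a=|B|+3$ and $a'=|B'|+3$. These subspaces are determined by the vectors indexed by $B'\setminus B$ and by $B\setminus B'$, respectively. So they are independent of each other and of $y$. By rotation invariance,
\[
E[z_Bz_B^T\mid y]=\frac a\ell\,yy^T+\frac{\ell-a}{\ell(\ell-1)}(I-yy^T),
\]
and similarly for $B'$. Since $\ell-a\le a'$ and $\ell-a'\le a$,
\begin{equation}\label{overlap}
E\big[\ip{z_B}{z_{B'}}^2\mid B,B'\big]=\frac{aa'}{\ell^2}+\frac{(\ell-a)(\ell-a')}{\ell^2(\ell-1)}\le\frac{aa'}{\ell(\ell-1)} .
\end{equation}

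Given $q$ and $q'$, the sizes of $B$, $B'$ and $B\cup B'$ are binomial, with means at least $(d-1)q_0$. By Chebyshev's inequality, all three are within a factor $1\pm1/\ln d$ of their means, except with probability $O((\ln d)^{-2})$. Moreover, $q+q'-qq'\ge(1-q_1)(q+q')$. Outside the exceptional event, the right side of \eqref{overlap} is therefore $(1+o(1))qq'/(q+q')^2$, uniformly in $q$ and $q'$. Finally,
\[
E\Big[\frac{qq'}{(q+q')^2}\Bigm| q\Big]\le\frac1\Lambda\int_0^\infty\frac{q\,\mathrm dq'}{(q+q')^2}=\frac1\Lambda .
\]
Together with \eqref{energy}, this gives $\En(h)\le(1+o(1))/\ln d$.
\end{proof}

Next we compare GSOE with the method that never exchanges. It fixes a window, and draws $j\in J$ independently at each step with fixed probabilities $\omega_j$. For graphs, this is the scheme of \cite{KOSZ}.

\begin{theorem}\label{fixed}
There is an absolute constant $K$ such that, for every sufficiently large $d$, some $C\in\mathbb R^{d\times2d}$ of rank $d$ has the following property. For every fixed window and all probabilities $\omega_j$, there is an initial error $w\ne0$ for which
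\[
E\|x^{(t)}-x^*\|^2\ge(1-Kd^{-3/2})^t\|w\|^2\qquad\text{for all }t .
\]
\end{theorem}

\begin{proof}
Let $\lambda$ be the smallest eigenvalue of $\sum_{j\in J}\omega_jP_{J-j}$ on $V$, and let $w$ be a corresponding eigenvector. The expected error after $t$ steps is $(1-\lambda)^tw$. By Jensen's inequality, it suffices to show that $\lambda=O(d^{-3/2})$.

For $i,j\in J$ we have $\ip{u(J,i)}{\Pi e_j}=\delta_{ij}$. Testing with $\Pi e_j$ therefore gives $\lambda\,\Pi_{jj}\|u(J,j)\|^2\le\omega_j$. Summing over $j$, we obtain
\begin{equation}\label{fixedbound}
\lambda\sum_{j\in J}\Pi_{jj}\|u(J,j)\|^2\le1 .
\end{equation}
Let $V=\range(X)$, where $X$ is a standard Gaussian $2d\times d$ matrix. With probability tending to one, the singular values of $X$ lie in $[\sqrt d/3,3\sqrt d]$, and every row has squared norm at least $d/2$ \cite{Ve}. In that case $\Pi_{jj}\ge1/18$ for all $j$. The vectors $u(J,j)$ are the columns of $X(X^J)^{-1}$. So the sum in \eqref{fixedbound} is at least $d\,\|(X^J)^{-1}\|_F^2/162$.

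A theorem of Szarek \cite{Sz} provides absolute constants $K_1,c_1>0$ with the following property. For $1\le k\le d/2$, a standard Gaussian $d\times d$ matrix has at least $k$ singular values below $K_1k/\sqrt d$, except with probability $K_1e^{-c_1k^2}$. Take $k=\lceil\sqrt{2d/c_1}\,\rceil$, and use a union bound over the at most $4^d$ sets $J$. With probability tending to one, $\|(X^J)^{-1}\|_F^2\ge d/(K_1^2k)$ for every $J$. Now \eqref{fixedbound} gives $\lambda=O(d^{-3/2})$.
\end{proof}

\subsection{The Least-Squares Problem}
We return to columns that are only nearly dependent. Let $\lambda_i=\sigma_i^2$ be the eigenvalues of $G=A^TA$, and let $s_p$ be their elementary symmetric polynomial of degree $p$. Put
\[
\theta=\frac{\lambda_1\cdots\lambda_p}{s_p},\qquad \kappa=\frac{\sigma_{p+1}^2}{\sigma_{\min}^2}.
\]

\begin{theorem}\label{lsthm}
Consider \eqref{ls} with $\operatorname{rank}A>p\ge1$. Let $\tilde x$ be any least-squares solution, and let $\tau$ be given by \eqref{tau} with $d=n-p$. If the complement of the initial window has law \eqref{nu}, then Algorithm \ref{A1} satisfies
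\[
E\|x^{(t)}-\tilde x\|_G^2\le n\Big(1-\frac{\theta}{6\kappa\tau}\Big)^t\|x^{(0)}-\tilde x\|_G^2 .
\]
From an arbitrary initial window, $O(\theta^{-1}\kappa\tau\log(n/\varepsilon))$ steps reduce the expected squared error by the factor $\varepsilon$.
\end{theorem}

\begin{proof}
Let $\HH=\range(A)$, and let $\Gamma_T$ be the orthogonal projector onto $\range(A_T)$. The first line of the algorithm does not increase the error. Each later step multiplies $A(x-\tilde x)$ by $Q_R=I-\Gamma_T$, where $T=[n]\setminus R$. By Lemma \ref{red}, it suffices to prove that
\begin{equation}\label{goal}
\|h\|^2\le6\kappa\tau\theta^{-1}\En_\nu(h)
\end{equation}
for every $\HH$-valued function $h$ with $A_T^Th(R)=0$.

Put $w=E_\nu h$. The operators $UD$ and $DU$ have the same nonzero spectrum, so (F1) gives
\begin{equation}\label{var}
E_\nu\|h-w\|^2\le d\,\En_\nu(h).
\end{equation}
For $y\in\HH$, write $y=y'+y''$, where $y'$ is the projection of $y$ onto the span of the first $p$ left singular vectors. We bound $w'$ and $w''$ separately.

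Differentiating $s_p=\sum_{|S|=p}\det G_{SS}$ with respect to $G$ shows that $\sum_SI_S\operatorname{adj}(G_{SS})I_S^T$ has the eigenvectors of $G$, with eigenvalues $\partial s_p/\partial\lambda_i$; see \cite{RK}. Also $A_S\operatorname{adj}(G_{SS})A_S^T=\det(G_{SS})\Gamma_S$. Hence the left singular vectors of $A$ are eigenvectors of $E_\nu\Gamma_S$, with eigenvalues $\lambda_i(\partial s_p/\partial\lambda_i)/s_p$. For $i\le p$, these eigenvalues are at least $\theta$. Since $\Gamma_Th(R)=0$, it follows from \eqref{var} that
\begin{equation}\label{top}
\theta\|w'\|^2\le E_\nu\|\Gamma_Sw\|^2\le E_\nu\|\Gamma_T(w-h)\|^2\le d\,\En_\nu(h).
\end{equation}

Now let the rows of $C$ be the first $p$ right singular vectors of $A$, and define $V$, $\Pi$ and $\pi$ from $C$. We have $G\succeq C^T\operatorname{diag}(\lambda_1,\dots,\lambda_p)C$. Taking principal minors and using \eqref{dual}, we get $\nu(J)\ge\theta\pi(J)$ for every $J$. The operator $U$ does not depend on the distribution, so $\theta\En_\pi(h)\le\En_\nu(h)$.

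The vector $v$ in \eqref{rankone} lies in $V$ and is supported on $T$. Hence $\ip v{\Pi A^Th(R)}=\ip{Av}{h(R)}=0$, and Lemma \ref{gap} applies to the function $\Pi A^Th$. For $y\in\HH$ we have $\sigma_{\min}\|y''\|\le\|\Pi A^Ty\|\le\sigma_{p+1}\|y\|$. So the lemma gives $E_\pi\|h''\|^2\le\kappa\tau\En_\pi(h)$. Consequently,
\begin{equation}\label{tail}
\theta\|w''\|^2\le2\theta E_\pi\|h''\|^2+2\theta E_\pi\|h-w\|^2\le(2\kappa\tau+2d)\,\En_\nu(h).
\end{equation}
Combining \eqref{var}, \eqref{top} and \eqref{tail} gives $\theta\|h\|^2\le(2\kappa\tau+4d)\En_\nu(h)$. Since $d\le\kappa\tau$, this proves \eqref{goal}.
\end{proof}

\begin{remark}
The number $\theta$ measures how strongly the first $p$ singular values dominate. Group the terms of $s_p$ according to the number $k$ of their indices that exceed $p$. This gives
\[
\frac1\theta\le\sum_{k\ge0}\frac{\zeta^k}{(k!)^2}\le e^\zeta,\qquad \zeta=\sum_{i\le p}\lambda_i^{-1}\sum_{j>p}\lambda_j .
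\]
Thus $\theta\ge1/e$ whenever $\sigma_p^2\ge p\sum_{j>p}\sigma_j^2$. In that case a window of exactly $p$ columns removes $p$ singular values from the rate, with no assumption on the singular vectors.
\end{remark}

\section{Applications}
\subsection{Matrices with Two Nonzero Entries per Column}
In this subsection, an operation is an exact arithmetic operation, a comparison, a memory access or a uniform random draw.

\begin{theorem}\label{solver}
Let $C$ have $n\ge2$ columns, each with one or two nonzero entries, and no zero row. Let $b\in\range(C)$, let $CC^Ty^*=b$, and put $x^*=C^Ty^*$. In $O(n\log^2n\log(n/\varepsilon))$ operations, Algorithm \ref{A2} yields vectors $x$ and $y$ such that $Cx=b$ and, with probability at least $1-\varepsilon$,
\[
\|x-x^*\|\le\varepsilon\|x^*\|,\qquad \|y-y^*\|_{CC^T}\le\varepsilon\|y^*\|_{CC^T}.
\]
\end{theorem}

\begin{proof}
Regard the rows of $C$ as vertices. A column with two nonzero entries is an edge, and a column with one is attached to a single vertex. A component with $k$ vertices contains at most $k$ independent columns. So each component of a window consists of a spanning tree and at most one \emph{extra} column.

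\emph{Initial window.} The columns of a tree span a hyperplane in the coordinates of its vertices. A normal vector of this hyperplane is found by propagation from the root. We take a spanning tree of each component of the whole graph, and add one column of that component which is not orthogonal to the normal vector, if there is one. This gives a window in $O(n)$ operations.

Systems with a window also take $O(n)$ operations. To solve $C_Sx_S=b$, use the normal vectors to find the coefficients of the extra columns, and then remove leaves one at a time. To solve $C_S^Ty=x_S$, propagate from the roots, and then add multiples of the normal vectors. If $\ker C=0$, these two solves give the exact answer, so assume that $d\ge1$.

\emph{Number of steps.} Let $F_J=\sum_{j\in J}u(J,j)e_j^T$. By \eqref{uu}, $E_\pi\|F_J\|_F^2\le d(p+1)\le n^2$. First run only the exchanges, for $O(d\log(n/\varepsilon))$ steps, and save the resulting window $S$ and its complement $J$. Put $L=1+2n/\sqrt\varepsilon$. By (F2) and Markov's inequality, $1+\|F_J\|_2\le L$ except with probability $\varepsilon/2$.

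Let $x^{(0)}$ be the solution of $Cx=b$ supported on $S$. It equals $(I-F_J)x^*$, so $\|x^{(0)}-x^*\|\le L\|x^*\|$. By Theorem \ref{main} and Markov's inequality, $t=O(\tau\log(n/\varepsilon))$ further steps give $\|\Phi_t\|_2\le\varepsilon/L^2$, except with probability $\varepsilon/2$. Then $x=x^{(t)}$ satisfies $\|x-x^*\|\le\varepsilon\|x^*\|/L$.

Finally, solve $C_S^Ty=x_S$ with the saved window. The vector $C^Ty$ is the unique vector of $V^\perp$ that agrees with $x$ on $S$, so it equals $(I-F_J^T)x$. Since $F_J^Tx^*=0$,
\[
\|y-y^*\|_{CC^T}=\|(I-F_J^T)(x-x^*)\|\le\varepsilon\|x^*\|=\varepsilon\|y^*\|_{CC^T}.
\]

\emph{Cost of a step.} We keep the indices outside the window in an array, and we keep the forest in a dynamic tree structure \cite{SlT,AHLT}. This structure links and cuts trees, finds roots and nearest common ancestors, and exposes any path, each in $O(\log n)$ operations. An exposed path is represented by a binary tree of subpaths, of height $O(\log n)$. The same bounds hold when subpaths carry data that can be maintained in constant time as they are joined or split.

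For a path $\gamma$, let $z_\gamma\ne0$ be a vector supported on its edges such that $Cz_\gamma$ vanishes at its interior vertices. This vector is unique up to a scalar, and it is nonzero on every edge of $\gamma$. When $\gamma_1$ and $\gamma_2$ are joined, we take $z_\gamma=z_{\gamma_1}+\beta z_{\gamma_2}$, with $\beta$ chosen to cancel the values at their common vertex. With each subpath we store:
\begin{itemize}
\item the number $\beta$ and the values of $Cz_\gamma$ at the two endpoints;
\item the numbers $\|z_\gamma\|^2$ and $\ip{z_\gamma}x$;
\item the coefficient $\alpha$ of a pending update $x\gets x+\alpha z_\gamma$, which is passed to the two halves as $\alpha$ and $\alpha\beta$ when the subpath is split.
\end{itemize}
These data can be maintained in constant time per join or split. They also allow us to sample an edge $i$ of $\gamma$ with probability proportional to $(z_\gamma)_i^2$, by descending the binary tree. Extra columns are recorded at the roots of their trees.

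When $j$ enters, we link it if it joins two trees, and otherwise we treat it as extra. Its component is now a tree with at most two extra columns, and $u$ is supported in this component. Consider the smallest subtree that contains the at most four endpoints of the extra columns. Removing leaves shows that $u$ vanishes on all other tree edges. The endpoints and the branch vertices divide this subtree into at most five paths, and on each of them $u$ is a multiple of $z_\gamma$. So $u$ is determined by a homogeneous system with at most seven unknowns.

A constant number of path operations now compute $\|u\|^2$ and $\ip ux$, update $x$, and sample the leaving column. If that column is a tree edge, we cut it, and we link an extra column if one reconnects the two parts. The remaining extra columns are recorded at the new roots. A step therefore costs $O(\log n)$ operations. Since $\tau=O(n\log n)$, the theorem follows.
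\end{proof}

\begin{remark}
Take $C=A^T$ and the right-hand side $A^Tb$. Then Theorem \ref{solver} solves every least-squares problem with at most two nonzero entries per row, after zero rows and columns are discarded. The theorem counts exact operations, and it makes no claim about rounding errors or bit complexity.
\end{remark}

\begin{example}[Electrical flows]
Consider a connected graph with $n$ edges and resistances $\rho_i>0$. Give the edge $i=(k,l)$ the column $(e_k-e_l)/\sqrt{\rho_i}$. A flow $\phi$ corresponds to $x_i=\sqrt{\rho_i}\,\phi_i$, its energy is $\|x\|^2$, and $CC^T$ is the graph Laplacian. Starting from any spanning tree and any flow that meets the demands, Algorithm \ref{A2} repeats three actions.
\begin{enumerate}
\item Add a uniformly random non-tree edge to the tree.
\item Push flow around the resulting cycle until the potential drops on it sum to zero.
\item Delete one edge of the cycle, with probability proportional to its resistance.
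\end{enumerate}
By Theorem \ref{main}, $O(n\log n\log(n/\varepsilon))$ repetitions reduce the expected excess energy by the factor $\varepsilon$. This holds for all resistances, and no bound on the stretch of the trees is needed.
\end{example}

\subsection{Random Matrices with Entries in $[c,1]$}
\begin{example}
The test matrices of \cite{WLBL} have independent entries that are uniform on $[c,1]$, where $0\le c<1$. Write
\[
A=\tfrac{1+c}2\,\mathbf 1\mathbf 1^T+\beta Z,\qquad \beta=\frac{1-c}{\sqrt{12}},
\]
so that the entries of $Z$ are bounded, with mean $0$ and variance $1$. Suppose that $m\ge Kn$ for a sufficiently large absolute constant $K\ge16$. With probability tending to one as $n\to\infty$, the singular values of $Z$ lie in $[\sqrt m/2,2\sqrt m]$ \cite{Ve}. By Chebyshev's inequality, we may also assume that $\|Z^T\mathbf 1\|^2\le2mn$ and that the mean entry of $A$ is at least $1/3$.

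Then $\sigma_1^2\ge mn/9$ and $\sigma_2^2\le4\beta^2m$. Projecting the columns of $A$ orthogonally to $\mathbf 1$ gives $\sigma_n^2\ge\beta^2(m/4-2n)\ge\beta^2m/8$. For $p=1$, we therefore have $\theta=\sigma_1^2/\|A\|_F^2\ge1/9$, $\kappa\le32$ and $\tau\le3n$.

By Theorem \ref{lsthm}, GSOE needs $O(n\log(n/\varepsilon))$ steps, uniformly in $c$. The quantity $\|A\|_F^2/\sigma_{\min}^2$ that governs RCD is at least $n/(3(1-c)^2)$. This proves for GSOE the insensitivity to $c$ that was observed for RGSO in \cite{WLBL}.
\end{example}

\section{Conclusion}
With one random exchange per step, oblique directions solve every minimum-norm problem at a rate that depends only on the dimension $d$ of the null space. The worst-case mean-square convergence factor is $1-(1+o(1))/(d\ln d)$, whereas the best fixed window can be polynomially slower. For matrices with two nonzero entries per column, and hence for Laplacian systems, the method needs a nearly linear number of exact arithmetic operations, independently of the condition number. For least-squares problems, a window of $p$ columns removes $p$ dominant singular values from the rate. We have not analyzed finite precision, and we do not know whether the term $p+1$ in \eqref{tau} can be replaced by $O(\log(p+2))$.

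\begin{thebibliography}{99}
\bibitem{AJSS} A. Ahmadinejad, A. Jambulapati, A. Saberi and A. Sidford. Perron-Frobenius theory in nearly linear time: positive eigenvectors, M-matrices, graph kernels, and other applications. SODA, 2019. arXiv:1810.02348.
\bibitem{AHLT} S. Alstrup, J. Holm, K. de Lichtenberg and M. Thorup. Maintaining information in fully dynamic trees with top trees. \emph{ACM Trans. Algorithms} 1, 2005.
\bibitem{ALOV} N. Anari, K. Liu, S. Oveis Gharan and C. Vinzant. Log-concave polynomials II: high-dimensional walks and an FPRAS for counting bases of a matroid. STOC, 2019.
\bibitem{ALOVV} N. Anari, K. Liu, S. Oveis Gharan, C. Vinzant and T.-D. Vuong. Log-concave polynomials IV: approximate exchange, tight mixing times, and near-optimal sampling of forests. STOC, 2021. arXiv:2004.07220.
\bibitem{AOR} N. Anari, S. Oveis Gharan and A. Rezaei. Monte Carlo Markov chain algorithms for sampling strongly Rayleigh distributions and determinantal point processes. COLT, 2016. arXiv:1602.05242.
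\bibitem{DS} S. I. Daitch and D. A. Spielman. Faster approximate lossy generalized flow via interior point algorithms. STOC, 2008.
\bibitem{DY} M. Derezi\'nski and J. Yang. Solving dense linear systems faster than via preconditioning. STOC, 2024.
\bibitem{HKPV} J. B. Hough, M. Krishnapur, Y. Peres and B. Vir\'ag. Determinantal processes and independence. \emph{Probab. Surv.} 3, 2006.
\bibitem{JS} A. Jambulapati and A. Sidford. Ultrasparse ultrasparsifiers and faster Laplacian system solvers. SODA, 2021.
\bibitem{KO} T. Kaufman and I. Oppenheim. High order random walks: beyond spectral gap. \emph{Combinatorica} 40, 2020.
\bibitem{KOSZ} J. A. Kelner, L. Orecchia, A. Sidford and Z. A. Zhu. A simple, combinatorial algorithm for solving SDD systems in nearly-linear time. STOC, 2013. arXiv:1301.6628.
\bibitem{KS} R. Kyng and S. Sachdeva. Approximate Gaussian elimination for Laplacians: fast, sparse, and simple. FOCS, 2016. arXiv:1605.02353.
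\bibitem{LL} D. Leventhal and A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{LR} J. Lok and E. Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. \emph{Linear Algebra Appl.} 698, 2024.
\bibitem{MDK} M. Mutn\'y, M. Derezi\'nski and A. Krause. Convergence analysis of block coordinate algorithms with determinantal sampling. AISTATS, 2020. arXiv:1910.11561.
\bibitem{NW} D. Needell and R. Ward. Two-subspace projection method for coherent overdetermined systems. \emph{J. Fourier Anal. Appl.} 19, 2013.
\bibitem{RK} A. Rodomanov and D. Kropotov. A randomized coordinate descent method with volume sampling. \emph{SIAM J. Optim.} 30, 2020. arXiv:1904.04587.
\bibitem{RTF} L. M. S. Russo, A. S. Teixeira and A. P. Francisco. Linking and cutting spanning trees. \emph{Algorithms} 11, 2018.
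\bibitem{SlT} D. D. Sleator and R. E. Tarjan. A data structure for dynamic trees. \emph{J. Comput. System Sci.} 26, 1983.
\bibitem{ST} D. A. Spielman and S.-H. Teng. Nearly-linear time algorithms for graph partitioning, graph sparsification, and solving linear systems. STOC, 2004.
\bibitem{SSXY} T. Sun, Y. Sun, Y. Xu and W. Yin. Markov chain block coordinate descent. arXiv:1811.08990, 2018.
\bibitem{SQHX} Y. Sun, H.-D. Qi, D. Han and J. Xie. On subspace-constrained preconditioning for randomized iterative methods. arXiv:2605.29304, 2026.
\bibitem{Sz} S. J. Szarek. Condition numbers of random matrices. \emph{J. Complexity} 7, 1991.
\bibitem{Ve} R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In \emph{Compressed Sensing: Theory and Applications}, Cambridge University Press, 2012.
\bibitem{WLBL} F. Wang, W. Li, W. Bao and Z. Lv. Gauss-Seidel method with oblique direction. arXiv:2106.00594, 2021.
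\end{thebibliography}

\end{document}
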